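# Complexity and Approximation of Robust $\mathcal H_2$ Static State-Feedback Control for LFT Uncertain Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies static state-feedback gains that minimize Paganini's robust $\mathcal H_2$ bound, with constant scalings, for discrete-time linear fractional transformation (LFT) systems. The bound involves two Lyapunov matrices, which a recent convex synthesis condition couples through an intermediate variable. We show that conservatism is unavoidable for polynomial-time designs unless $\mathrm P=\mathrm{NP}$. Even with one full uncertainty block and an unconstrained gain, approximating the optimal bound within any fixed power of the state dimension $n$ is strongly NP-hard.

We then let the design be certified for a reduced uncertainty radius $\rho<1$. The classical guaranteed-cost linear matrix inequality (LMI) comes within a factor $(1-\rho^2)^{-1/2}$ of the full-radius optimum, up to an arbitrarily small tolerance. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm that takes $\rho$ as input achieves $n^k(1-\rho^2)^{-\alpha}$ for fixed $k$ and $\alpha<1/2$. The gains meeting a prescribed bound can also form exponentially many connected components.

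## 1 Introduction

State feedback is usually the tractable case of robust control. When performance is certified by one Lyapunov matrix $P$ and constant scalings, the substitution $M=FP$ turns the search for a gain $F$ into an LMI without loss. This applies to scaled $\mathcal H_\infty$ performance and to the guaranteed-cost $\mathcal H_2$ bound [5, 6]. For the related mixed $\mathcal H_2/\mathcal H_\infty$ bound, reference [9] shows under standard assumptions that every stationary gain is globally optimal.

The robust $\mathcal H_2$ bound of Paganini [2, 3], which rests on a set description of white noise, has a different form. Two matrices $P_-<P_+$ must satisfy the same bounded-real inequality, and their difference determines the cost. Reference [4] compares this bound with the guaranteed-cost one, and [8] studies dynamic controllers for set-based white noise. For static gains, Wu [1] recovers convexity by using one intermediate variable $V$, in the manner of [7], for both Lyapunov matrices. The resulting condition is sufficient. It is natural to ask whether a better substitution could make it exact, or at least limit its loss.

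Existing hardness results do not settle this question. Stabilization is NP-hard when the entries of the gain are confined to given intervals [10]. Static output-feedback stabilization without such bounds was recently shown to be NP-hard as well [11]; see also [12, 13, 14]. In those problems the gain is restricted, and feasibility is already hard. Here the whole state is measured, the gain is free, and both feasibility and the evaluation of a given gain are LMI problems. We know of no earlier hardness result or approximation guarantee for this problem.

This paper gives the following answers for static state feedback and constant scalings.

1. The optimal bound is strongly NP-hard to approximate within any fixed power of $n$, even for one full uncertainty block (Theorem 3(a)).
2. If the uncertainty radius is reduced from $1$ to $\rho$, the guaranteed-cost LMI loses at most a factor $(1-\rho^2)^{-1/2}$, for any uncertainty structure (Theorem 1).
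3. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm improves this exponent uniformly in $\rho$, even at the price of a polynomial factor in $n$ (Theorem 3(b)).
4. Sublevel sets of the bound can have exponentially many components (Theorem 4).

The second statement is an elementary observation about a known design. The others rest on Theorem 2, which embeds static output feedback in the robust $\mathcal H_2$ state-feedback problem. Adding integrators at the plant input is a standard device [18]. The new ingredient is a nearly all-pass uncertainty channel around those integrators, which makes it expensive to use any state that the noise excites directly.

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_\infty$ is the $\mathcal H_\infty$ norm. Inequalities between symmetric matrices refer to the semidefinite order. The all-ones vector is $\mathbf 1$, and $\inf\emptyset=\infty$. Algorithms receive rational data. *Strongly* NP-hard means NP-hard when all numerators and denominators are polynomially bounded in the dimensions.

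Section 2 defines the performance measure, and Section 3 proves the approximation guarantee. Section 4 develops the embedding, from which Section 5 derives the hardness results. Section 6 gives two examples, and Section 7 concludes.

## 2 Robust $\mathcal H_2$ Performance Measure

Consider the uncertain plant

$$
\begin{bmatrix}x(k+1)\\ q(k)\\ e(k)\end{bmatrix}=
\begin{bmatrix}A&B_0&B_1&B_2\\ C_0&D_{00}&0&D_{02}\\ C_1&D_{10}&0&D_{12}\end{bmatrix}
\begin{bmatrix}x(k)\\ p(k)\\ d(k)\\ u(k)\end{bmatrix},\qquad p=\Delta q, \tag{1}
$$

with $x\in\mathbf R^n$, white noise $d$ and control law $u=Fx$. The uncertainty $\Delta$ is time-varying and block diagonal, with induced $\ell_2$ norm at most $\rho$. Let $\mathcal D$ be the usual cone of positive definite scalings that commute with it. For one full block, $\mathcal D$ consists of the positive multiples of $I$.

Define

$$
G_F=\begin{bmatrix}A+B_2F\\ C_0+D_{02}F\\ C_1+D_{12}F\end{bmatrix},\qquad
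H=\begin{bmatrix}B_0\\ D_{00}\\ D_{10}\end{bmatrix},
$$

$$
\mathcal L_\rho(F,P,X)=\operatorname{diag}\{P,X,I\}-G_FPG_F^T-\rho^2HXH^T .
$$

The robust $\mathcal H_2$ bound $\gamma_\rho(F)$ is given by

$$
\gamma_\rho(F)^2=\inf\Big\{\operatorname{tr}\big(B_1^T(P_+-P_-)^{-1}B_1\big):\ 0<P_-<P_+,\ X\in\mathcal D,\ \mathcal L_\rho(F,P_\pm,X)>0\Big\}. \tag{2}
$$

For $\rho=1$, this is the best level certified by the analysis conditions of [1, Section 2], which follow [3]. It is nondecreasing in $\rho$. The synthesis problem is to determine

$$
\gamma^*=\inf_F\gamma_1(F).
$$

All results below concern the bound (2).

We will use the continuous-time bounded real lemma [17]. It states that $\mathcal A$ is Hurwitz and $\|\mathcal C(sI-\mathcal A)^{-1}\mathcal B\|_\infty<1$ if and only if some $P>0$ satisfies
$$
\mathcal AP+P\mathcal A^T+\mathcal B\mathcal B^T+P\mathcal C^T\mathcal CP<0 .
$$

## 3 Guaranteed-Cost State-Feedback Control

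Removing $P_-$ from (2) gives the guaranteed-cost bound [4, 5]. Its synthesis conditions, in the variables $P$, $M$, $Q$ and $X\in\mathcal D$, are

$$
\begin{bmatrix}P&\mathcal G^T\\ \mathcal G&\operatorname{diag}\{P,X,I\}-HXH^T\end{bmatrix}>0,\qquad
\begin{bmatrix}Q&B_1^T\\ B_1&P\end{bmatrix}>0,\qquad \operatorname{tr}Q<\gamma^2, \tag{3}
$$

where
$$
\mathcal G=\begin{bmatrix}AP+B_2M\\ C_0P+D_{02}M\\ C_1P+D_{12}M\end{bmatrix}.
$$
Let $\gamma_{gc}$ be the infimum of the levels $\gamma>0$ for which (3) is feasible.

**Theorem 1.** *For every plant (1):*

*(a) $\gamma_{gc}\le\gamma^*$, and $\gamma^*$ is finite if and only if $\gamma_{gc}$ is finite.*

*(b) Every solution of (3) gives a gain $F=MP^{-1}$ such that*
$$
\gamma_\rho(F)<\frac{\gamma}{\sqrt{1-\rho^2}}\qquad\text{for all }\rho\in(0,1).
$$

*Proof.* By Schur complements, (3) is solvable for $Q$ exactly when $P>0$, $\mathcal L_1(MP^{-1},P,X)>0$ and $\operatorname{tr}(B_1^TP^{-1}B_1)<\gamma^2$.

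Given a feasible point of (2) with $\rho=1$, take $P=P_+$ and $M=FP_+$. Since $P_+^{-1}<(P_+-P_-)^{-1}$, we obtain $\gamma_{gc}\le\gamma^*$. Conversely, given a solution of (3), the pair $P_+=P$, $P_-=(1-t)P$ is feasible in (2) for small $t>0$. This proves (a).

For (b), observe that
$$
\mathcal L_\rho(F,P,X)\ge\mathcal L_1(F,P,X)>0,
$$
$$
\mathcal L_\rho(F,\rho^2P,X)=\rho^2\mathcal L_1(F,P,X)+(1-\rho^2)\operatorname{diag}\{0,X,I\}>0 .
$$
Hence $P_+=P$, $P_-=\rho^2P$ is feasible in (2), with $P_+-P_-=(1-\rho^2)P$. *Q.E.D.*

Thus one semidefinite program, solved at any level $\gamma>\gamma^*$, gives a guarantee at every reduced radius. The next two sections show that its dependence on $1-\rho$ cannot be improved in polynomial time unless $\mathrm P=\mathrm{NP}$.

## 4 Embedding of Static Output-Feedback Control

Consider an auxiliary continuous-time system

$$
\dot\xi=A_\xi\xi+B_ww+B_pp_1,\qquad z_1=C_z\begin{bmatrix}\xi\\ w\end{bmatrix}, \tag{4}
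$$

together with a matrix $B_d$ whose columns span the unmeasured state directions. A law $w=K\xi$ is a static output feedback when $KB_d=0$. Write

$$
A_K=A_\xi+B_wK,\qquad C_K=C_z\begin{bmatrix}I\\ K\end{bmatrix},\qquad g(K)=\|C_K(sI-A_K)^{-1}B_p\|_\infty,
$$

with $g(K)=\infty$ if $A_K$ is not Hurwitz. After padding with zeros, $p_1$ and $z_1$ have the same dimension. For an integer $L\ge2$, we assume:

**(A1)** All dimensions, and the norms of $A_\xi,B_w,B_p,B_d,C_z$, are at most $L$.

**(A2)** $B_pB_p^T\ge L^{-2}I$ and $C_z^TC_z\ge L^{-2}I$.

In this section, $O(t)$ denotes a quantity of norm at most $L^ct$, where $c$ is an absolute constant.

Put $x=(\xi,w)$ and

$$
\bar A=\begin{bmatrix}A_\xi&B_w\\0&0\end{bmatrix},\quad
\bar B=\begin{bmatrix}B_p\\0\end{bmatrix},\quad
B_1=\begin{bmatrix}B_d\\0\end{bmatrix},\quad
E=\begin{bmatrix}0\\ I\end{bmatrix}.
$$

For parameters $\tau\ge1$ and $\sigma>0$, let $\delta=\tau\sigma^2$ and $h=\sigma^7$. Define the discrete-time plant

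$$
\begin{aligned}
x(k+1)&=(I+h^2\bar A)x+h\bar Bp_1+\frac h\sigma E\,(u+2p_2)+B_1d,\\
q=e&=(1-\delta)\begin{bmatrix}hC_zx\\ p_2+u\end{bmatrix},\qquad
\begin{bmatrix}p_1\\ p_2\end{bmatrix}=\Delta q,
\end{aligned} \tag{5}
$$

where $\Delta$ is one full block. Gains are partitioned as $F=[F_1\ \ F_2]$ according to $(\xi,w)$.

The idea behind (5) is as follows. The channel from $p_2$ to $p_2+u$ has feedthrough $I$, while the integrators force its steady-state gain to be $-I$. Its norm may exceed one only by an amount of order $\delta$. This leads to a fast, nearly all-pass loop that holds $w$ close to $K\xi$ for some $K$. If $KB_d\neq0$, the noise excites this loop, which has almost no robustness margin.

**Theorem 2.** *There are absolute positive integers $c_1,c_2$ such that the following holds for the plant (5) under (A1)–(A2), with $\tau=L^{c_1}$ and $0<\sigma\le L^{-c_2}$.*

*(a) If some $K$ has $\|K\|\le L$ and $g(K)<1/2$, then $\gamma_{gc}=O(\delta^{-1/2})$. If also $KB_d=0$, then a nonzero scalar multiple $F$ of $[-K\ \ I]$ has $\gamma_1(F)=O(\delta^{-1/2})$.*

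*(b) If $\gamma_{1-\delta}(F)<\gamma$, then $F_2$ is invertible and there is a $K$ with*
$$
g(K)<2,\qquad K=-F_2^{-1}F_1+O(\delta),\qquad KB_d=O(\delta\gamma).
$$

The proof uses an elementary estimate.

**Lemma 1.** *Suppose that $P>0$ and*
$$
\mathcal AP+P\mathcal A^T+\mathcal B\mathcal B^T+\tfrac12P\mathcal C^T\mathcal CP\le\Theta,
$$
*where $\mathcal A=O(1)$, $\Theta=O(1)$ and $\mathcal C^T\mathcal C\ge L^{-2}I$. Then $P=O(1)$. Moreover, $(y^TPy)^{-1}=O(1)$ for every unit vector $y$ with $y^T\Theta y=0$ and $\|\mathcal B^Ty\|\ge1/L$.*

*Proof.* Testing with a unit eigenvector for the eigenvalue $\lambda=\|P\|$ gives $\lambda^2/(2L^2)\le\|\Theta\|+2\|\mathcal A\|\lambda$. Testing with $y$ gives
$$
L^{-2}\le2\|\mathcal A\|\,\|Py\|\le2\|\mathcal A\|\,\|P\|^{1/2}(y^TPy)^{1/2}.
$$
Both claims follow. *Q.E.D.*

*Proof of Theorem 2.* The constant $c_1$ is fixed in Step 2. The constant $c_2$ is chosen last, large enough for $\delta\le1/20$ and for the smallness requirements below.

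*Step 1: reduction of the analysis inequality.* Identify the scaling with a scalar $X>0$, and write each Lyapunov matrix in (2) as $\rho^2XP$. Set

$$
\theta=\frac1{\rho^2(1-\delta)^2(1+X)},\qquad \eta=\theta-1,
$$

$$
A_c=\bar A+\frac{EF}{h\sigma},\quad B_c=\begin{bmatrix}\bar B&\dfrac2\sigma E\end{bmatrix},\quad
C_c=\begin{bmatrix}C_z\\ F/h\end{bmatrix},\quad D_c=\operatorname{diag}\{0,I\}.
$$

Evaluate $\mathcal L_\rho(F,\rho^2XP,X)$ on a vector $(y,a,b)$. Since $q=e$, the subtracted terms depend on $a$ and $b$ only through $z=(1-\delta)(a+b)$. For fixed $z$, the minimum of $X\|a\|^2+\|b\|^2$ is $\rho^2X\theta\|z\|^2$. Hence $\mathcal L_\rho>0$ is equivalent to

$$
\begin{bmatrix}P&0\\0&\theta I\end{bmatrix}>
\begin{bmatrix}I+h^2A_c\\ hC_c\end{bmatrix}P\begin{bmatrix}I+h^2A_c\\ hC_c\end{bmatrix}^T+
\begin{bmatrix}hB_c\\ D_c\end{bmatrix}\begin{bmatrix}hB_c\\ D_c\end{bmatrix}^T .
$$

After a congruence with $\operatorname{diag}\{h^{-1}I,I\}$, this reads

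$$
\Phi(P)>h^2\begin{bmatrix}A_c\\ C_c\end{bmatrix}P\begin{bmatrix}A_c\\ C_c\end{bmatrix}^T, \tag{6}
$$

where
$$
\Phi(P)=\begin{bmatrix}-A_cP-PA_c^T-B_cB_c^T&-PC_c^T-B_cD_c^T\\ -C_cP-D_cB_c^T&\operatorname{diag}\{\theta I,\eta I\}\end{bmatrix}.
$$

In particular, (6) implies $\eta>0$. Put $Y=FP/h+2E^T/\sigma$. The Schur complement of the lower right block of $\Phi(P)$ is
$$
-\bar AP-P\bar A^T-\bar B\bar B^T-\theta^{-1}PC_z^TC_zP-\sigma^{-1}(EY+Y^TE^T)-\eta^{-1}Y^TY .
$$
Completing the square in $Y$ turns this into

$$
\Gamma(P)-\frac{(1+\theta)^2}{\eta\sigma^2}\,(ZP-E^T)^T(ZP-E^T), \tag{7}
$$

where
$$
Z=-\frac{\sigma F}{h(1+\theta)},\qquad
\Gamma(P)=\frac{\eta}{\sigma^2}EE^T-\bar AP-P\bar A^T-\bar B\bar B^T-\theta^{-1}PC_z^TC_zP .
$$

*Step 2: proof of (a).* Take $\rho=1$ and $X=\delta/(1-\delta)$. Then $\theta=1/(1-\delta)$ and $\eta=X\ge\delta$. Since $g(K)<1/2$, there is $P_0>0$ with
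$$
A_KP_0+P_0A_K^T+2B_pB_p^T+2P_0C_K^TC_KP_0<0 .
$$
Lemma 1 with $\Theta=0$ gives $P_0=O(1)$ and $P_0^{-1}=O(1)$. For $t=1,2$, let
$$
P_t=t\begin{bmatrix}I\\ K\end{bmatrix}P_0\begin{bmatrix}I\\ K\end{bmatrix}^T+EE^T .
$$
Both $P_t$ and $P_t^{-1}$ are $O(1)$. The upper left block of $\Gamma(P_t)$ is at least
$$
(2t-1)B_pB_p^T+(2t-t^2)P_0C_K^TC_KP_0\ \ge\ L^{-2}I .
$$
The matrix $\Gamma(P_t)-\eta\sigma^{-2}EE^T$ is $O(1)$, with an exponent that does not depend on $\tau$. Also $\eta\sigma^{-2}\ge\tau$. A sufficiently large absolute $c_1$ therefore gives $\Gamma(P_t)\ge\frac12L^{-2}I$.

Choose $F$ so that $Z=[-K\ \ I]$. Then $ZP_t=E^T$ for both values of $t$, so (7) equals $\Gamma(P_t)$. The lower right block of $\Phi(P_t)$ is at least $\sigma^2I$, and its off-diagonal block is $O(\sigma^{-1})$. Block elimination gives $\Phi(P_t)>0$ and $\Phi(P_t)^{-1}=O(\sigma^{-8})$.

Since $A_c=O(\sigma^{-2})$ and $C_c=O(\sigma^{-1})$, the right side of (6) is $O(h^2\sigma^{-4})=O(\sigma^{10})$. Thus $P_1$ and $P_2$ satisfy (6) when $c_2$ is large. It follows that
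$$
\gamma_{gc}^2\le X^{-1}\operatorname{tr}(B_1^TP_1^{-1}B_1)=O(\delta^{-1}).
$$

Because (6) is strict, it also holds for $P_2+\varepsilon EE^T$ with small $\varepsilon>0$. Use $XP_1$ and $X(P_2+\varepsilon EE^T)$ in (2). Their difference is
$$
X\begin{bmatrix}I&0\\ K&I\end{bmatrix}\begin{bmatrix}P_0&0\\0&\varepsilon I\end{bmatrix}\begin{bmatrix}I&0\\ K&I\end{bmatrix}^T>0 .
$$
If $KB_d=0$, this gives $\gamma_1(F)^2\le X^{-1}\operatorname{tr}(B_d^TP_0^{-1}B_d)=O(\delta^{-1})$.

*Step 3: proof of (b).* Take $\rho=1-\delta$ and a feasible point of (2) with cost below $\gamma^2$. From now on, $P_\pm$ denote its normalized Lyapunov matrices, which satisfy (6). Since $\theta>1$ and $\theta(1+X)=(1-\delta)^{-4}\le1+5\delta$, we have
$$
0<\eta<5\delta,\qquad 0<X<5\delta .
$$
The cost bound therefore implies

$$
B_1B_1^T\le\gamma^2\rho^2X(P_+-P_-)\le5\delta\gamma^2(P_+-P_-). \tag{8}
$$

The matrix (7) is positive definite at $P_\pm$, so $\Gamma(P_\pm)>0$. Lemma 1 applies with $\Theta=5\tau EE^T$. It shows that $P_\pm=O(1)$, and hence $\Gamma(P_\pm)=O(1)$. It also shows that the upper left block $P_\xi$ of $P_-$ has $P_\xi^{-1}=O(1)$. Since $\eta\sigma^2\le5\delta^2$, positivity of (7) now gives

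$$
ZP_\pm=E^T+O(\delta). \tag{9}
$$

Define $K$ and $\Sigma>0$ by the block factorization
$$
P_-=\begin{bmatrix}I\\ K\end{bmatrix}P_\xi\begin{bmatrix}I\\ K\end{bmatrix}^T+E\Sigma E^T .
$$
Both are $O(1)$. The upper left block of $\Gamma(P_-)>0$ is the inequality
$$
A_KP_\xi+P_\xi A_K^T+B_pB_p^T+\theta^{-1}P_\xi C_K^TC_KP_\xi<0 .
$$
Hence $g(K)<\sqrt\theta<2$.

Let $J=[-K\ \ I]$ and $Z=[Z_1\ \ Z_2]$. Since $P_-J^T=E\Sigma$, multiplying (9) by $J^T$ gives $Z_2\Sigma=I+O(\delta)$. For large $c_2$, the matrix $Z_2$ is therefore invertible, with $Z_2^{-1}=O(1)$. The first block column of (9) for $P_-$ gives $(Z_1+Z_2K)P_\xi=O(\delta)$. Consequently
$$
F_2^{-1}F=Z_2^{-1}Z=J+O(\delta),
$$
which is the second claim.

Finally, subtracting the two relations (9) gives $Z(P_+-P_-)=O(\delta)$, and hence $J(P_+-P_-)=O(\delta)$. Multiply (8) by $J$ on the left and by $J^T$ on the right. Since $JB_1=-KB_d$, we obtain $\|KB_d\|^2=O(\delta^2\gamma^2)$. *Q.E.D.*

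The last subtraction is the only place where one gain must serve two Lyapunov matrices. It has no counterpart in (3).

## 5 Complexity of Robust $\mathcal H_2$ State-Feedback Control

We reduce from EXACT COVER, which is NP-complete [16]. Given a zero-one matrix $\Omega$, it asks whether $\Omega\chi=\mathbf 1$ has a zero-one solution $\chi$. We call such a $\chi$ a *cover*. By repeating rows or appending zero columns, we may take $\Omega$ to be $N\times N$ with $N\ge2$.

Theorem 2 needs output-feedback instances with polynomial bounds and a polynomial tolerance. We construct these directly.

**Lemma 2.** *From $\Omega$ one can construct in polynomial time a system (4), with $\xi\in\mathbf R^{33N}$ and $w\in\mathbf R^{3N}$, and a matrix $B_d$. They satisfy (A1)–(A2) with $L$ a fixed power of $N$, and their entries are ratios of polynomially bounded integers. Moreover:*

*(a) Some $K$ has $\|K\|\le L$ and $g(K)<1/2$.*

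*(b) For every cover $\chi$, there is such a gain $K_\chi$ with $K_\chi B_d=0$ and leading $N\times N$ block $\operatorname{diag}\{\chi\}$.*

*(c) If $g(K)<2$ and $\|KB_d\|\le1/L$, then the leading $N\times N$ block of $K$ is within $1/8$ in norm of $\operatorname{diag}\{\chi\}$ for some cover $\chi$.*

*Proof.* The signals $v,y_j,t_j,w_j$ below take values in $\mathbf R^N$, and the control is $w=(w_0,w_1,w_2)$. Let $\Lambda=\operatorname{diag}\{1,\dots,N\}$. Define eight linear maps $R_i(y_0,w_0)\in\mathbf R^{4N}$ by the rows of the following table.

| $i$ | $y_1$ | $y_2$ | $t_1$ | $t_2$ |
|---|---|---|---|---|
| 1 | $0$ | $0$ | $0$ | $0$ |
| 2 | $y_0$ | $0$ | $w_0$ | $0$ |
| 3 | $-y_0$ | $0$ | $-w_0$ | $0$ |
| 4 | $\Lambda y_0$ | $0$ | $\Lambda w_0$ | $0$ |
| 5 | $w_0$ | $0$ | $w_0$ | $0$ |
| 6 | $0$ | $y_0$ | $0$ | $\Omega w_0$ |
| 7 | $0$ | $-y_0$ | $0$ | $-\Omega w_0$ |
| 8 | $0$ | $\mathbf 1\mathbf 1^Ty_0$ | $0$ | $\mathbf 1\mathbf 1^Ty_0$ |

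Let $\ell_i(\zeta)=\sum_{k=1}^8\ell_{ik}\zeta^k$ be the polynomial that equals $1$ at $1/i$ and vanishes at $0$ and at the other points $1/j$, $1\le j\le8$. With $\nu_9=0$, consider

$$
\dot y_0=-y_0+v,\qquad
\dot\nu_k=-\nu_k+\nu_{k+1}+\sum_{i=1}^8\ell_{ik}R_i(y_0,w_0),\quad k=1,\dots,8 .
$$

This defines $\dot\xi=A_\xi\xi+B_ww+B_vv$ for $\xi=(y_0,\nu_1,\dots,\nu_8)$. Write $\nu_1=(y_1,y_2,t_1,t_2)$. In the Laplace domain,

$$
(y_1,y_2,t_1,t_2)=\sum_{i=1}^8\ell_i\Big(\frac1{s+1}\Big)R_i(y_0,w_0). \tag{10}
$$

Thus row $i$ of the table holds at $s=i-1$. Define the residual
$$
r=(w_1-t_1,\ w_2-t_2)=C_r\begin{bmatrix}\xi\\ w\end{bmatrix},\qquad \|C_r\|\le2 .
$$
Let $B_d$ consist of the columns of the identity for all coordinates of $\xi$ other than $y_0,y_1,y_2$.

For a cover $\chi$, put $D=\operatorname{diag}\{\chi\}$ and let $K_\chi$ be the law
$$
w=(Dy_0,\ Dy_1,\ \Omega Dy_2).
$$
Then $K_\chi B_d=0$. When $w_0=Dy_0$, every row of the table satisfies $t_1=Dy_1$ and $t_2=\Omega Dy_2$, because $D\Lambda=\Lambda D$, $D^2=D$ and $\Omega D\mathbf 1=\mathbf 1$. By (10), the transfer function from $v$ to $r$ vanishes. It also vanishes under the law $w=(0,t_1,t_2)$, which exists for every $\Omega$.

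For each of these laws, $(A_K+I)^9=0$, and $\|A_K\|$ and $\|K\|$ are polynomially bounded in $N$. Hence some fixed power $b$ of $N$ satisfies
$$
\left\|\begin{bmatrix}I\\ K\end{bmatrix}(sI-A_K)^{-1}\right\|_\infty\le b
$$
for all of them. For a weight $\kappa\ge1$ to be chosen below, set
$$
B_p=\begin{bmatrix}B_v&\dfrac1{16\kappa b}I\end{bmatrix},\qquad
C_z=\begin{bmatrix}\kappa C_r\\ \dfrac1{8b}I\end{bmatrix}.
$$
Under each of these laws, one of the four blocks of the closed-loop transfer function vanishes, and the other three have norm at most $1/8$. Thus $g(K)\le3/8$, as required in (a) and (b).

For (c), suppose that $g(K)<2$ and $\|KB_d\|\le1/\kappa$. The closed-loop response at $s=i-1$ to the matrix input $v=iI$ is
$$
\Xi_i=i\begin{bmatrix}I\\ K\end{bmatrix}\big((i-1)I-A_K\big)^{-1}B_v .
$$
Denote its $N\times N$ blocks by $y_j^i$, $t_j^i$, $w_j^i$. They satisfy $y_0^i=I$ and row $i$ of the table. The maximum principle gives
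$$
\|\Xi_i\|\le128b,\qquad \|C_r\Xi_i\|\le16/\kappa .
$$

Write $\approx$ for equality up to an error of norm at most $N^c/\kappa$, where $c$ is absolute and independent of $\kappa$. Let $K_{jl}$ be the block of $K$ from $y_l$ to $w_j$. Since $\|KB_d\|\le1/\kappa$,
$$
w_j^i\approx K_{j0}+K_{j1}y_1^i+K_{j2}y_2^i\quad(j=0,1,2),\qquad w_j^i\approx t_j^i\quad(j=1,2).
$$
Now put $D=K_{00}$ and use the rows in turn.

- Row 1 gives $K_{10}\approx0$, $K_{20}\approx0$ and $D\approx w_0^1$. In particular, $\|D\|$ is polynomially bounded, independently of $\kappa$.
- Rows 2 and 3 give $K_{11}\approx D\pm K_{01}$ for both signs. Hence $K_{01}\approx0$ and $K_{11}\approx D$.
- Row 4 gives $w_0^4\approx D$ and then $D\Lambda\approx\Lambda D$.
- Row 5 gives $w_0^5\approx D+K_{01}w_0^5\approx D$, using $\|w_0^5\|\le128b$. It then gives $D^2\approx D$.
- Rows 6 and 7 give $K_{22}\approx\Omega(D\pm K_{02})$ for both signs. Hence $K_{22}\approx\Omega D$.
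- Row 8 gives $\Omega D\mathbf 1\approx\mathbf 1$.

The diagonal entries of $\Lambda$ differ by at least one, so the off-diagonal part of $D$ is $\approx0$. Therefore $D_{jj}(D_{jj}-1)\approx0$ for each $j$. One of these two factors has modulus at least $1/2$, so $D\approx\operatorname{diag}\{\chi\}$ for a zero-one vector $\chi$. It follows that $\Omega\chi\approx\mathbf 1$.

Choose $\kappa$ to be a fixed power of $N$ that makes the last two errors at most $1/8$. Since $\Omega\chi-\mathbf 1$ is an integer vector, it vanishes. Finally, choose a power $L\ge\kappa$ of $N$ large enough for (A1)–(A2) and for the gain bounds in (a) and (b). *Q.E.D.*

We say that an algorithm *approximates $\gamma^*$ within $\lambda$* if it returns either a number in $[\gamma^*,\lambda\gamma^*]$ or a gain with $\gamma_1(F)\le\lambda\gamma^*$.

**Theorem 3.** *Fix an integer $k\ge1$. Consider plants (1) with one full uncertainty block and $\gamma^*<\infty$.*

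*(a) Approximating $\gamma^*$ within $n^k$ is strongly NP-hard. Approximating it within $2^{n^k}$ is NP-hard.*

*(b) Fix $\alpha\in[0,1/2)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given such a plant and a rational $\rho\in(0,1)$, always returns a static gain with*
$$
\gamma_\rho(F)\le n^k(1-\rho^2)^{-\alpha}\,\gamma^* .
$$
*This remains true when all numerators and denominators in the input are polynomially bounded in $n$.*

*Proof.* Form the plant (5) from the system of Lemma 2, with $1/\sigma$ an integer. It has $n=36N$ states. By Lemma 2(a), Theorem 2(a) and Theorem 1(a), its optimum $\gamma^*$ is finite.

Since $L$ is a fixed power of $N$, there is an absolute integer $c$ such that the following two statements hold whenever $\sigma\le N^{-c}$.

**(Y)** For each cover $\chi$, there is a gain $F_\chi$, a nonzero multiple of $[-K_\chi\ \ I]$, with $\gamma_1(F_\chi)<N^c\delta^{-1/2}$.

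**(D)** If $\gamma_{1-\delta}(F)<N^{-c}\delta^{-1}$, then $F_2$ is invertible, and the leading $N\times N$ block of $-F_2^{-1}F_1$ is within $1/4$ of $\operatorname{diag}\{\chi\}$ for some cover $\chi$.

Statement (Y) follows from Lemma 2(b) and Theorem 2(a). For (D), Theorem 2(b) with $c$ large gives a $K$ satisfying $g(K)<2$, $\|KB_d\|\le1/L$ and $\|K+F_2^{-1}F_1\|\le1/8$. Lemma 2(c) then applies.

For (a), let $\lambda$ be the approximation factor, and choose $\sigma$ so small that $\lambda N^{2c}\delta^{1/2}<1$. If a cover exists, (Y) gives $\lambda\gamma^*<N^{-c}\delta^{-1}$. If none exists, (D) and $\gamma_{1-\delta}\le\gamma_1$ give $\gamma^*\ge N^{-c}\delta^{-1}$. An approximate value therefore decides EXACT COVER. So does an approximate gain: round the first $N$ diagonal entries of $-F_2^{-1}F_1$, and accept exactly when this is defined and produces a cover.

For $\lambda=n^k$, the integer $1/\sigma$ can be polynomially bounded, and then so are all numerators and denominators in (5). For $\lambda=2^{n^k}$, they have polynomially many bits.

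For (b), take $\rho=1-\delta$, so that $1-\rho^2\ge\delta$. Choose $\sigma$ with
$$
n^kN^{2c}\delta^{1/2-\alpha}<1 .
$$
Since $\alpha<1/2$ is fixed, $1/\sigma$ can again be polynomially bounded. If a cover exists, the returned gain satisfies
$$
\gamma_{1-\delta}(F)\le n^k\delta^{-\alpha}N^c\delta^{-1/2}<N^{-c}\delta^{-1}.
$$
By (D), the same rounding produces a cover. The algorithm would thus decide EXACT COVER in polynomial time. *Q.E.D.*

The construction also yields an obstruction that needs no complexity assumption.

**Theorem 4.** *For every $N\ge2$ and $\lambda\ge1$, there are a plant (1), with $36N$ states and one full uncertainty block, and a level $\gamma$ with the following property. The set $\{F:\gamma_1(F)<\lambda\gamma\}$ has at least $2^{N-1}$ connected components that each contain a gain with $\gamma_1(F)<\gamma$.*

*Proof.* Let the first column of $\Omega$ be $\mathbf 1$ and the others zero. There are $2^{N-1}$ covers. Take $\gamma=N^c\delta^{-1/2}$, with $\sigma$ so small that $\lambda\gamma<N^{-c}\delta^{-1}$.

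By (D), the leading block of $-F_2^{-1}F_1$ is a continuous function on the stated set. Its values lie in the disjoint closed balls of radius $1/4$ about the matrices $\operatorname{diag}\{\chi\}$, so each component is mapped into one ball. By (Y), the gain $F_\chi$ has $\gamma_1(F_\chi)<\gamma$ and is mapped to $\operatorname{diag}\{\chi\}$. *Q.E.D.*

A convex condition with a continuous recovery formula, such as $F=MV^{-1}$ in [1], produces a connected set of gains. On these plants, such a condition reaches at most one of the components when it certifies the level $\lambda\gamma$. Topological obstructions of this kind are studied for other control problems in [15].

## 6 Illustrative Examples

### 6.1 A First-Order System

The level certified with a common intermediate variable can be arbitrarily conservative even without uncertainty. Let $A=a\in(0,1)$ and $B_1=C_1=1$, and let all other matrices in (1) vanish. Then $\mathcal L_\rho>0$ means $0<P<1-a^2$, so
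$$
\gamma^*=\gamma_{gc}=(1-a^2)^{-1/2}.
$$

The conditions of [1, Theorem 1] require
$$
P_\pm^2-(2V-V^2)P_\pm+a^2V^2<0,\qquad P_\pm>0 .
$$
This forces $0<V<2(1-a)$. Both $P_\pm$ lie between the roots of the quadratic, so
$$
P_+-P_-<V\sqrt{(2-V)^2-4a^2}<4(1-a)\sqrt{1-a^2}.
$$
Every level $\gamma$ certified by those conditions therefore satisfies
$$
\frac{\gamma}{\gamma^*}>\frac12\Big(\frac{1+a}{1-a}\Big)^{1/4},
$$
which is unbounded as $a\to1$.

### 6.2 A Second-Order System

In (4), take $A_\xi=B_w=B_d=1$, $B_p=[\,1/8\ \ 0\,]$, $C_z=I_2$ and $L=8$. The gain $K=-2$ has $g(K)=\sqrt5/8<1/2$. Every stabilizing gain has $K<-1$, and hence $|KB_d|>1$.

By Theorem 2, there are constants $a_1,a_2>0$ such that, for all small $\delta$, the two-state plant (5) satisfies
$$
\gamma_{gc}\le a_1\delta^{-1/2},\qquad \inf_F\gamma_{1-\delta}(F)\ge a_2\delta^{-1}.
$$
Thus the factor $(1-\rho^2)^{-1/2}$ between the level of (3) and $\gamma_\rho(F)$ in Theorem 1(b) has the correct order already for $n=2$, whichever static gain is used.

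## 7 Conclusion

The second Lyapunov matrix in Paganini's robust $\mathcal H_2$ bound leaves analysis convex, but it makes static state-feedback synthesis strongly NP-hard to approximate within any polynomial factor in the state dimension. Unless $\mathrm P=\mathrm{NP}$, no choice of intermediate variables gives a polynomial-time design with bounded conservatism. When the uncertainty radius is reduced to $\rho$, the guaranteed-cost LMI loses at most $(1-\rho^2)^{-1/2}$, and under the same assumption no polynomial-time method has a smaller exponent.

Two questions remain. The hard instances have $1-\rho$ inverse polynomial in $n$, so the best achievable factor for a fixed $\rho$ is not determined. The argument also relies on the gain being static, and it does not address dynamic or gain-scheduled controllers.
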